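# Randomized Nested Unfreezing: Tight Worst-Case Limits of Global Masking on Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Global masking lowers the cost of federated fine-tuning by freezing a fraction $\tau$ of the parameter blocks and refreshing the mask periodically. The convergence guarantee of GMFL, a recent method of this kind, assumes that the mask always retains a fixed share of the gradient. We determine what is achievable without this assumption. Consider high-dimensional $L$-smooth nonconvex losses with initial gap $\Delta$, trained for $K$ mask periods of $E$ exact gradient queries each. For $\tau\le0.9$, the minimax expected squared gradient norm is

$$\Theta\!\left(\frac{L\Delta}{K\min\{E,\log_2(1/\tau)\}}\right).$$

Thus, in the worst case, **a mask is worth only logarithmically many gradient steps**, however long it is used. The lower bound covers all randomized, adaptive first-order methods. It uses a fixed loss that locates the frozen blocks by amplifying a signal the method cannot remove. The upper bound is attained by **Randomized Nested Unfreezing (RNU)**, and both bounds extend to time-varying schedules. Deterministic methods lose even the logarithmic factor as soon as one block is frozen in every period.

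## 1 Introduction

Federated fine-tuning adapts Large Language Models (LLMs) to data that cannot leave its owners. Clients have limited memory and bandwidth, so they usually train low-rank adapters (Hu et al., 2021). GMFL (Anonymous, n.d.) reduces the cost further. Its server freezes the adapter matrices with the smallest aggregated updates and keeps this global mask for a period of many rounds.

The analysis of GMFL gives a stationarity bound of order

$$\frac{1}{\rho_{\min}\sqrt T}+\frac{\bar\mu^2\zeta^2}{\rho_{\min}^2}$$

after $T$ rounds. Here $\bar\mu\zeta$ measures client heterogeneity under the mask, and $\rho_{\min}$ is an assumed lower bound on the share of gradient energy in the active blocks. The freezing ratio and the period length enter only through these assumed quantities. Yet training the active blocks is exactly what drains their gradient. This raises the question of how much progress a single mask can support.

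One might expect a random mask that freezes a fraction $\tau$ of the blocks to last about $1/\tau$ steps before it gets in the way. We show that the worst-case answer is **exponentially smaller**.

Our results concern smooth nonconvex losses. The lower bounds require sufficiently large blocks.

- **Lower bound.** No first-order method extracts more than $O(\log(2/\tau))$ gradient steps' worth of worst-case progress from a period. This holds with identical clients, exact gradients, and access to the gradients of frozen blocks (Theorem 1).
- **Matching method.** With exact gradients, RNU attains this limit for every predetermined schedule with freezing ratios at most $0.9$, the cap suggested for GMFL. It needs no alignment assumption. On constant schedules, unbiased noise of bounded variance adds only the usual SGD term (Theorem 2).
- **Source of the limit.** Deterministic methods extract only $O(1)$ steps per period when every period freezes a block (Theorem 3). Also, the logarithmic barrier does not come from lost capacity: under a random mask, far better points exist than a first-order method can find (Theorem 4).

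## 2 Related Work

### 2.1 Training with Masks

Randomized coordinate descent (Nesterov, 2012) draws a fresh mask at every step. LISA (Pan et al., 2024), BAdam (Luo et al., 2024) and GoLore (He et al., 2024) keep an active set or subspace for many steps. OMGD (Yang et al., 2026) traverses masks and data without replacement to improve finite-sum rates. For general masks, Mohtashami et al. (2022) bound convergence through the share of the gradient that survives masking. TimelyFreeze (Cho et al., 2026) and GMFL are analyzed through similar quantities. Gradual unfreezing in layer order is used by Howard and Ruder (2018) and, in federated learning, by Kao and Wang (2023).

These works study particular methods, whereas we optimize over all methods that follow a given freezing schedule. RNU combines gradual unfreezing with the standard descent argument for random coordinates. Our main contribution is the proof that nothing does better.

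### 2.2 Lower Bounds for Stationary Points

Carmon et al. (2020) proved that $T$ exact gradient queries leave a squared gradient norm of order $L\Delta/T$. Arjevani et al. (2023) settled the bounded-variance case. We borrow three devices from this literature: chains of smooth gates, random rotations (Woodworth and Srebro, 2016), and radial compression of large queries. Communication lower bounds distribute the links of a chain among machines (Arjevani and Shamir, 2015; Huang et al., 2022), and Theorem 3 is a direct adaptation of that idea.

A chain whose links are assigned to blocks in advance does not give Theorem 1, because a random mask misses most links. The new ingredient is a chain that steers its gradient toward the frozen blocks. It resembles in spirit the use of fingerprinting codes to identify a hidden sample (Hardt and Ullman, 2014), although we use no result from that work. To our knowledge, the tight dependence on a small freezing ratio was not previously known.

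## 3 Motivation and Challenge

**Motivation.** Suppose that each link of a standard chain lies in one block, with the links spread evenly. A random mask then lets about $1/\tau$ consecutive links through, which suggests an error of order $\tau L\Delta/K$. If this were the true rate, light freezing would permit very long periods. To rule it out, the loss must concentrate its gradient on the frozen blocks after only logarithmically many links.

**Challenge.** Such a loss must overcome three obstacles.

1) It is fixed before the masks are drawn. It must therefore test all $n$ blocks at once, and can afford a signal of size only about $1/\sqrt n$ for each.

2) The method may edit the active parameters arbitrarily. A signal this small could be erased with almost no effect on the gradient norm.

3) Amplifying the signal must neither increase the smoothness constant nor create approximate stationary points along the way.

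## 4 Proposed Method

We first define the class of masked methods, then describe RNU and the hard instance.

### 4.1 Problem Formulation

The parameter $\theta$ consists of $n\ge2$ blocks, each in $\mathbb R^d$. Let $\mathcal F(L,\Delta)$ be the class of functions $F$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.

A *schedule* is a predetermined list $(E_j,\tau_j)_{j=1}^K$, where $E_j\ge1$ is an integer and $m_j=\tau_jn\in\{0,\dots,n\}$. In period $j$, a *masked method* does the following.

1. It chooses a frozen set $\mathcal Z_j$ of $m_j$ blocks and an anchor point $\bar\theta_j$.
2. It makes at most $E_j$ queries, each agreeing with $\bar\theta_j$ on $\mathcal Z_j$. A query at $\theta$ returns $F(\theta)$ and $\nabla F(\theta)$.

After the last period it outputs any point $\hat\theta$. Every choice may depend measurably on all earlier answers and on a random seed.

This model is deliberately generous. The method sees frozen gradients, may use any optimizer, and may move every block between periods. A warm-up stage is a period with $\tau_j=0$. GMFL with identical clients and exact gradients is a masked method, with each local step counted as a query.

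Write $T=\sum_jE_j$. The *effective length* of the schedule is

$$W=\sum_{j=1}^K\min\{E_j,\ \log_2(1/\tau_j)\},\qquad \log_2(1/0)=\infty. \tag{1}$$

If every $\tau_j\le0.9$, each summand is at least $1/7$, so $K\le7W$.

### 4.2 The Design of RNU

RNU draws its frozen set uniformly at random and conceals it inside a larger random set of *held* blocks, which it also refrains from updating. After each gradient step it releases a random half of the held blocks, until only the frozen set remains.

Given the trajectory so far, every held block is equally likely to be released next. Each step therefore behaves like a step under a fresh random mask, although the frozen set never changes. There are about $\log_2(1/\tau)$ such steps per period.

RNU reads and updates only active blocks, so it uses none of the extra freedom in Section 4.1. Pseudocode is in Appendix A.

### 4.3 The Design of the Hard Instance

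This subsection gives intuition, and Appendix B gives the formal construction.

**Carriers and Tags.** The loss is a chain of levels. Each level has a hidden *carrier* direction $u_0$ and one hidden *tag* direction $u_i$ per block. The gradient initially points along $u_0+s\sum_iu_i$, with $s$ of order $1/\sqrt n$. Moving a hidden coordinate inside block $i$ switches tag $i$ off. This tests all blocks at once (*Challenge 1*).

**Inseparable Directions.** Frozen blocks cannot switch their tags off. The method therefore learns the sum $u_0+s\sum_{i\in\mathcal Z}u_i$ but not its summands. It cannot advance along the carrier without also writing the frozen tags (*Challenge 2*).

**Doubling.** Each level reads the tags left at the previous level and reissues them with twice the amplitude. After $O(\log(2/\tau))$ levels, the frozen tags have constant total energy and close a gate. Only adjacent scales interact, and the signs are arranged so that the relevant derivatives cannot cancel (*Challenge 3*).

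## 5 Theoretical Analysis

Throughout, $c_0>0$ and $C$ denote universal constants, and $C$ may change between occurrences.

**Theorem 1 (Limit of Global Masking).** *Fix $L,\Delta>0$ and any schedule, and let $d\ge C(K+W)\,n\log(nT)$. For every randomized masked method there is $F\in\mathcal F(L,\Delta)$ such that, with probability at least $1/2$, every query point and the output satisfy*

$$\|\nabla F(\theta)\|^2\ \ge\ \frac{c_0L\Delta}{K+W}.$$

*This $F$ also satisfies $\sup_\theta\|\nabla F(\theta)\|^2\le CL\Delta$.*

See Appendix B for the proof.

If every client holds this $F$, then Assumptions 1–5 of the GMFL analysis hold with zero noise and zero heterogeneity. When all $\tau_j>0$, the bound stays positive as the periods lengthen, and the required dimension grows only logarithmically with their length.

**Theorem 2 (Convergence of RNU).** *Let $F\in\mathcal F(L,\Delta)$, in any dimension.*

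*(a) With exact gradients, $\eta=1/L$ and any schedule with all $\tau_j<1$, RNU satisfies*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{4L\Delta}{W}.$$

*(b) Suppose instead that each query returns an unbiased gradient estimate with variance at most $\nu^2$, using fresh randomness independent of the masks. If $E_j=E$ and $\tau_j=\tau\le0.9$ for all $j$, then a suitable constant step size gives*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{4L\Delta}{W}+56\,\nu\sqrt{\frac{L\Delta}{T}}.$$

See Appendix C for the proof.

For exact gradients, freezing ratios at most $0.9$ and $d$ as in Theorem 1, the two theorems give

$$\inf_{\text{masked methods}}\ \sup_{F\in\mathcal F(L,\Delta)}\mathbb E\|\nabla F(\hat\theta)\|^2=\Theta\!\left(\frac{L\Delta}{W}\right). \tag{2}$$

In particular, fix $\tau\in(0,0.9]$ and any period length $E\ge\log_2(1/\tau)$. In high dimension, the number of masks needed to guarantee $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$ is

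$$\Theta\!\left(1+\frac{L\Delta}{\varepsilon^2\log(1/\tau)}\right).$$

**Theorem 3 (Effect of Determinism).** *Suppose that all $\tau_j>0$ and $d\ge T+K+2$. For every deterministic masked method there is $F\in\mathcal F(L,\Delta)$ with*

$$\|\nabla F(\hat\theta)\|^2\ge\frac{L\Delta}{1824\,(K+1)}.$$

See Appendix D for the proof.

On a constant schedule with $0<\tau\le0.9$, deterministic methods are therefore worse than RNU by a factor of order at least $\min\{E,\log(1/\tau)\}$. This includes magnitude-based selection with a deterministic optimizer and exact gradients.

**Theorem 4 (Effect on Capacity).** *Let $F\in\mathcal F(L,\Delta)$, and let $\mathcal Z$ be a uniformly random set of $\tau n\ge1$ blocks. Then*

$$\mathbb E\,\inf\{\|\nabla F(\theta)\|^2:\ \theta=0\text{ on }\mathcal Z\}\le8\sqrt\tau\,L\Delta.$$

See Appendix E for the proof.

A single random mask thus leaves points with expected error $O(\sqrt\tau L\Delta)$ available. By Theorem 1 with $K=1$, a first-order method cannot guarantee better than order $L\Delta/\log(2/\tau)$ in high dimension. For small $\tau$, the obstacle is finding a good point among those the masked model can represent.

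## 6 Implications for GMFL

### 6.1 Gradient-Mask Alignment

Consider steps $\theta_{t+1}=\theta_t-\eta M_t\odot\nabla F(\theta_t)$ from $\theta_0=0$, with $\eta\le1/L$, a constant schedule $(E,\tau)$ with $\tau>0$, and any rule for choosing the masks. Let $\rho_t=\|M_t\odot\nabla F(\theta_t)\|^2/\|\nabla F(\theta_t)\|^2$. Smoothness gives $\sum_t\frac\eta2\rho_t\|\nabla F(\theta_t)\|^2\le\Delta$. For the loss and event of Theorem 1, it follows that

$$\min_t\rho_t\le\frac1T\sum_t\rho_t\le\frac{2\log_2(2/\tau)}{c_0\,\eta LE}.$$

No selection rule can therefore ensure constant alignment on all smooth losses once $\eta LE$ greatly exceeds $\log(2/\tau)$.

### 6.2 Permanent Freezing

A frozen matrix has zero update magnitude, so GMFL keeps it frozen as long as the cut-off threshold is positive. Consider any method that makes $T_0$ warm-up queries and then keeps some set of $\tau n\ge1$ blocks frozen forever. It follows the two-period schedule $(T_0,0),(T-T_0,\tau)$. Theorem 1 gives the worst-case floor

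$$\frac{c_0L\Delta}{2+T_0+\log_2(1/\tau)}$$

for every horizon $T$, even without heterogeneity.

### 6.3 Client Heterogeneity

Let $F=\sum_ip_iF_i$, with gradient noise variance at most $\sigma^2$ and $\|\nabla F_i-\nabla F\|\le\zeta$. In each round, sample client $i$ with probability $p_i$ and request one stochastic gradient on the active blocks. Theorem 2(b) applies with $\nu^2=\sigma^2+\zeta^2$.

The resulting bound has no alignment parameter and, as usual under unbiased sampling, no heterogeneity floor. Its noise term has the order attained by unmasked SGD (Ghadimi and Lan, 2013).

## 7 Conclusion

We determined the minimax stationarity rate of periodic global masking for high-dimensional smooth losses, exact gradients and freezing ratios up to $0.9$. A period of $E$ queries with freezing ratio $\tau$ is worth $\Theta(\min\{E,\log(1/\tau)\})$ gradient steps. A fixed loss can locate the frozen blocks within logarithmically many steps, and RNU conceals them for that long.

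## 8 Limitation

The hard instance is an abstract smooth function with unoptimized constants. We do not show that it arises from a transformer or a LoRA parameterization, and we report no experiments. For ratios in $[0.1,0.9]$ the logarithm is bounded, so the separations in Theorems 3 and 4 are asymptotic statements about light freezing. Our bounds do not match as $\tau\to1$. We also do not treat adaptively chosen freezing ratios or additional structure such as convexity.

## References

Anonymous. n.d. GMFL: Efficient global masking for federated LLM fine-tuning. ACL submission.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*. arXiv:1912.02365.

Y. Arjevani and O. Shamir. 2015. Communication complexity of distributed convex learning and optimization. In *NeurIPS*.

K. Ball. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

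Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*. arXiv:1710.11606.

S. Cho, J. Han, H. Kim, E. Jung, and J.-G. Lee. 2026. TimelyFreeze: Adaptive parameter freezing mechanism for pipeline parallelism. arXiv:2602.05754.

S. Ghadimi and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.

M. Hardt and J. Ullman. 2014. Preventing false discovery in interactive data analysis is hard. In *FOCS*.

Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan. 2024. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289.

J. Howard and S. Ruder. 2018. Universal language model fine-tuning for text classification. In *ACL*.

E. J. Hu et al. 2021. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685.

X. Huang, Y. Chen, W. Yin, and K. Yuan. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*.

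C.-H. Kao and Y.-C. F. Wang. 2023. FedBug: A bottom-up gradual unfreezing framework for federated learning. arXiv:2307.10317.

Q. Luo, H. Yu, and X. Li. 2024. BAdam: A memory efficient full parameter optimization method for large language models. In *NeurIPS*.

A. Mohtashami, M. Jaggi, and S. U. Stich. 2022. Masked training of neural networks with partial gradients. In *AISTATS*. arXiv:2106.08895.

Y. Nesterov. 2012. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*.

R. Pan et al. 2024. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. arXiv:2403.17919.

B. Woodworth and N. Srebro. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

H. Yang, T. Ren, J. Jiang, W. Tian, and Y. Peng. 2026. Omni-masked gradient descent: Memory-efficient optimization via mask traversal with improved convergence. arXiv:2603.05960.

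## A Design of RNU

**Algorithm 1** RNU

**Require:** a schedule with all $\tau_j<1$, and a step size $\eta$.

1. Set $\theta\leftarrow0$.
2. For $j=1,\dots,K$:
   - Set $h_j=\min\{E_j,\lceil\log_2(1/\tau_j)\rceil\}$ and $B_j=\lfloor E_j/h_j\rfloor$.
   - Draw a fresh uniform permutation of the blocks. For $r=1,\dots,h_j$, let $H_r$ be its first $2^{h_j-r}m_j$ entries.
   - Freeze $\mathcal Z_j=H_{h_j}$.
   - For $r=1,\dots,h_j$:
     - Record $\theta_{j,r}=\theta$, with weight $q_{j,1}=1-|H_1|/n$ if $r=1$ and $q_{j,r}=1/2$ otherwise.
     - Average $B_j$ gradient estimates at $\theta$ to obtain $\bar g$. One query suffices if gradients are exact.
     - Set $\theta\leftarrow\theta-\eta\,M\odot\bar g$, where $M$ is the indicator of the blocks outside $H_r$.
3. Return $\theta_{j,r}$ with probability proportional to $q_{j,r}$.

The sets $H_r$ are well defined because $2^{h_j-1}m_j<n$.

## B Proof of Theorem 1

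### B.1 Problem Setup

**Reduction.** One unrestricted query can be viewed as a period with all $n$ blocks frozen, anchored at that query. Split every period with $E_j\le\log_2(1/\tau_j)$ into $E_j$ such periods, and append one more that queries the output. Every period now has $m_j\ge1$, and there are at most $T+1$ queries. In this appendix, $j$ indexes the new periods, while $K,W,T$ keep their original values.

Assign to period $j$ a segment $I_j$ of $1+\lfloor\log_4(n/m_j)\rfloor$ consecutive levels, so that the segments partition $\{1,\dots,N\}$ in order. Then

$$N\le K+W+1\le2(K+W),\qquad N\le3T. \tag{3}$$

Let $\gamma=1/160$. If $k$ is the $r$-th level of its segment, set $s_k=2^{r-1}\sqrt{\gamma/n}$. Then

$$\sqrt{\gamma/n}\le s_k\le1,\qquad m_js_k^2>\gamma/4\quad\text{for }k=\max I_j. \tag{4}$$

**Variables.** Level $k$ has two registers, $x_k\in\mathbb R^{nD}$ and $z_k=(z_{k,1},\dots,z_{k,n})\in(\mathbb R^D)^n$, where $D\ge2$ is chosen below. Block $i$ contains every $z_{k,i}$ and $D$ coordinates of every $x_k$. Thus $d=2ND$. Larger $d$ is handled by adding coordinates on which the loss does not depend.

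Independently for each $k$, draw a uniformly random orthonormal family $u_{k,0},\dots,u_{k,n}$ in $\mathbb R^{nD}$. Also draw independent uniform unit vectors $v_{k,1},\dots,v_{k,n}$ in $\mathbb R^D$. Put

$$a_{k,i}=\langle u_{k,i},x_k\rangle\quad(0\le i\le n),\qquad b_{k,i}=\langle v_{k,i},z_{k,i}\rangle\quad(1\le i\le n).$$

These are coordinates along orthonormal directions. Sums over $i$ run from $1$ to $n$.

**Scalar Functions.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/8]$ and $\psi=1$ on $[1/4,\infty)$.

Fix a smooth $\Phi$ with $0\le\Phi'\le1$ that vanishes on $(-\infty,-2]$, has $\Phi'=1$ on $[-1,1]$, and is constant on $[2,\infty)$. Then $0\le\Phi\le4$.

Let $\varphi(y)=4(\Phi(y/4)-\Phi(2))$. Then

$$-16\le\varphi\le0,\qquad\varphi'=1\text{ on }[-4,4],\qquad\varphi=0\text{ on }[8,\infty).$$

**The Chain.** Set $\omega_{k,i}=1$ if $k$ is the first level of a segment, and $\omega_{k,i}=\psi(a_{k-1,i}/s_{k-1})$ otherwise. Define

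$$
\begin{aligned}
S_k&=s_k^2\sum_i\psi(a_{k,i}/s_k),\\
P_k&=a_{k,0}+s_k^2\sum_i\psi(a_{k,i}/s_k)\,\varphi(a_{k,i}/s_k),\\
Q_k&=a_{k,0}+s_k^2\sum_i\omega_{k,i}\,\varphi\big((a_{k,i}+b_{k,i})/s_k\big),\\
G_k&=\psi(P_k-\tfrac12)\,\big(1-\psi(S_k/\gamma)\big),\qquad G_0=1,
\end{aligned}
$$

and

$$f_0=-\sum_{k=1}^NG_{k-1}\Phi(Q_k).$$

Here $S_k$ measures the tags present at level $k$, $Q_k$ drives that level, and $G_k$ is its exit gate. The gate depends on $x_k$ alone.

Let $V_k=s_k^2\sum_i\omega_{k,i}$. This equals $\gamma$ at the first level of a segment and $4S_{k-1}$ elsewhere. The bounds on $\varphi$ give three facts:

$$a_{k,0}-16S_k\le P_k\le a_{k,0}, \tag{5}$$

$$G_k\ne0\ \Longrightarrow\ a_{k,0}>\tfrac12\ \text{ and }\ S_k<\gamma/4\qquad(k\ge1), \tag{6}$$

$$G_{k-1}\neq0\ \Longrightarrow\ V_k\le\gamma\ \text{ and }\ a_{k,0}-\tfrac1{10}\le Q_k\le a_{k,0}. \tag{7}$$

**Large Queries.** For a constant $R\ge1$ chosen below, define

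$$\pi(y)=\Big(1-\psi\big(\tfrac{\|y\|^2}{8R^2}\big)\Big)y,\qquad
\operatorname{hub}(y)=\begin{cases}\|y\|^2/2,&\|y\|\le R,\\ R\|y\|-R^2/2,&\|y\|>R.\end{cases}$$

The map $\pi$ is the identity on the ball of radius $R$ and satisfies $\|\pi(y)\|\le2R$. Its first and second derivatives have operator norms bounded independently of $R$ and of the dimension. The function $\operatorname{hub}$ is $1$-smooth, with gradient norm $\min\{\|y\|,R\}$.

Let $\Pi$ apply $\pi$ to each $x_k$ and each $z_k$. The unscaled hard instance is

$$f(\theta)=f_0(\Pi\theta)+\sum_{k=1}^N\Big(\operatorname{hub}(x_k)+\tfrac1{128}\operatorname{hub}(z_k)\Big). \tag{8}$$

### B.2 Bounding Smoothness

**Lemma 1.** *There are universal constants $L_0$ and $C_1$, independent of $R\ge1$, such that $f$ is $L_0$-smooth and the gradient of $f_0\circ\Pi$ with respect to any one register has norm at most $C_1$. Moreover, $f(0)-\inf f\le4N$.*

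*Proof.* Each of $S_k$, $P_k-a_{k,0}$ and $Q_k-a_{k,0}$ has the form $s_k^2\sum_i\Xi(y_i/s_k)$, where $y_i=(a_{k-1,i},a_{k,i},b_{k,i})$ and the first entry is absent for $k=1$. The function $\Xi(\alpha,\beta,\delta)$ is one of

$$\psi(\beta),\qquad\psi(\beta)\varphi(\beta),\qquad\varphi(\beta+\delta),\qquad\psi(2\alpha)\varphi(\beta+\delta).$$

The groups $y_i$ use disjoint orthonormal coordinates. The Hessian of such a sum is therefore block diagonal with blocks $\nabla^2\Xi$, and has norm at most $C$. Its squared gradient norm is $s_k^2\sum_i\|\nabla\Xi(y_i/s_k)\|^2$.

We have $\psi^2\le\psi$. Since $\psi\ge0$, Taylor's theorem also gives $(\psi')^2\le2\|\psi''\|_\infty\psi$. Hence

$$\|\nabla S_k\|^2\le CS_k,\qquad\|\nabla P_k\|^2\le1+CS_k,\qquad\|\nabla Q_k\|^2\le1+CV_k.$$

For $k\ge2$, the summand $G_{k-1}\Phi(Q_k)$ is a fixed function of $(P_{k-1},S_{k-1},Q_k)$ with bounded first and second derivatives. It vanishes on the open set $\{S_{k-1}>\gamma/4\}$. Elsewhere $V_k\le\gamma$, so all three arguments have bounded gradients and Hessians. The summand therefore has gradient and Hessian bounded by $C$ everywhere. The same holds for $k=1$, where $V_1=\gamma$, and it remains true after composition with $\Pi$.

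Summand $k$ depends only on $x_{k-1},x_k,z_k$. Summands of the same parity thus use disjoint registers, and each register occurs in at most two summands. This proves both derivative bounds. Finally, $f(0)\le0$ and $f\ge-4N$. ∎

From now on, fix $R=128(C_1+2)$.

### B.3 Excluding Early Stationary Points

**Lemma 2.** *If $\|\nabla f(\theta)\|\le10^{-3}$, then $\Pi\theta=\theta$ and $G_N(\theta)=1$.*

*Proof.* By Lemma 1, every register $y$ satisfies $\min\{\|y\|,R\}/128\le C_1+10^{-3}$. Thus $\|y\|<R$. Near $\theta$, the map $\Pi$ is the identity and the $\operatorname{hub}$ terms are quadratic.

We prove $G_k=1$ by induction on $k$. Assume $G_{k-1}=1$. For $k=N$, omit the terms involving level $k+1$ below.

*The carrier.* We have

$$\frac{\partial f}{\partial a_{k,0}}=a_{k,0}-\Phi'(Q_k)-\psi'(P_k-\tfrac12)\big(1-\psi(S_k/\gamma)\big)\Phi(Q_{k+1})\le a_{k,0}-\Phi'(Q_k).$$

Hence $a_{k,0}\ge\Phi'(Q_k)-10^{-3}\ge-10^{-3}$. If $a_{k,0}\le1$, then (7) gives $Q_k\in[-1,1]$, so $\Phi'(Q_k)=1$. In all cases $a_{k,0}>0.9$.

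By (5), whenever $a_{k,0}>0.9$ and $S_k<\gamma/4$, we have $P_k>0.9-4\gamma>3/4$. Therefore, on a neighborhood of $\theta$,

$$G_k=1-\psi(S_k/\gamma). \tag{9}$$

*The tags.* Fix $i\ge1$. By (9), $G_k$ is locally nonincreasing in $a_{k,i}$. So is $\Phi(Q_{k+1})$, because $\varphi\le0$. Both factors are nonnegative, so $-G_k\Phi(Q_{k+1})$ has a nonnegative derivative in $a_{k,i}$.

With $\xi_i=s_k\Phi'(Q_k)\,\omega_{k,i}\,\varphi'((a_{k,i}+b_{k,i})/s_k)$, it follows that

$$\frac{\partial f}{\partial a_{k,i}}\ge a_{k,i}-\xi_i,\qquad\frac{\partial f}{\partial b_{k,i}}=\frac{b_{k,i}}{128}-\xi_i.$$

Suppose $a_{k,i}>s_k/8$. If $b_{k,i}\ge8s_k$, then $\xi_i=0$ and the first derivative is at least $s_k/8$. Otherwise, the first derivative exceeds the second by at least $s_k/8-s_k/16=s_k/16$. In both cases,

$$\Big(\frac{\partial f}{\partial a_{k,i}}\Big)^2+\Big(\frac{\partial f}{\partial b_{k,i}}\Big)^2\ge\frac{s_k^2}{512}.$$

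Only such indices contribute to $S_k$, and each contributes at most $s_k^2$. Hence

$$S_k\le512\,\|\nabla f(\theta)\|^2\le0.000512<\gamma/8,$$

and (9) gives $G_k=1$. ∎

### B.4 Hiding the Frozen Tags

Fix a period $j$ and a set $\mathcal Z$ of $m_j$ blocks. We define a surrogate loss in which the carrier and the frozen tags appear only through one combined vector.

Let $\bar\varphi(y)=\varphi(0)+y$. It agrees with $\varphi$ on $[-4,4]$, is nonpositive for $y\le4$, and is at least $-16$ for $y\ge0$.

For $k\in I_j$, define $\tilde S_k,\tilde P_k,\tilde Q_k$ by changing only the summands with $i\in\mathcal Z$. In those summands, replace the factor $\psi(a_{k,i}/s_k)$ or $\omega_{k,i}$ by $1$, and replace $\varphi$ by $\bar\varphi$. Define $\tilde G_k$ from $\tilde P_k$ and $\tilde S_k$ as before. At earlier levels, a tilde makes no change. Put

$$\tilde f_0=-\sum_{k\le\max I_j}\tilde G_{k-1}\Phi(\tilde Q_k),\qquad g_k=u_{k,0}+s_k\sum_{i\in\mathcal Z}u_{k,i}.$$

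The changed summands contribute the constant $m_js_k^2$ to $\tilde S_k$. Together with $a_{k,0}$, they contribute $\langle g_k,x_k\rangle+m_js_k^2\varphi(0)$ to $\tilde P_k$. They contribute the same expression plus $s_k\sum_{i\in\mathcal Z}b_{k,i}$ to $\tilde Q_k$.

Consequently, the entire function $\tilde f_0$ is determined by $\mathcal Z$, the vectors of earlier segments, and the *revealed vectors*

$$\mathcal V_j=\big(g_k,\ (u_{k,i})_{i\in\{1,\dots,n\}\setminus\mathcal Z},\ (v_{k,i})_{i=1}^n\big)_{k\in I_j}. \tag{10}$$

Let $\mathcal U_j$ be the open set on which the following conditions hold:

- (i) $|b_{k,i}|<s_k/8$ for all $k\in I_j$ and $i\in\mathcal Z$;
- (ii) $|a_{k,i}-s_ka_{k,0}|<s_k/8$ for all $k\in I_j$ and $i\in\mathcal Z$;
- (iii) $a_{k,0}<1/2$ for all $k>\max I_j$.

**Lemma 3.** *On $\mathcal U_j$, we have $f_0=\tilde f_0$, and $G_k=0$ for every $k\ge\max I_j$.*

*Proof.* Let $k\in I_j$, and let $i$ range over $\mathcal Z$.

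*The gates agree.* If $a_{k,0}\le1/2$, then (ii) gives $a_{k,i}/s_k<5/8$, where $\bar\varphi\le0$. Thus $P_k,\tilde P_k\le1/2$ and both gates vanish.

If $a_{k,0}>1/2$, then $a_{k,i}/s_k>3/8$. Thus

$$\psi(a_{k,i}/s_k)=1\quad\text{for all }i\in\mathcal Z, \tag{11}$$

and $S_k=\tilde S_k$. When $a_{k,0}\le3$, the arguments $a_{k,i}/s_k$ lie in $[-4,4]$, so also $P_k=\tilde P_k$. When $a_{k,0}>3$, either $S_k\ge\gamma/4$ and both gates vanish, or $P_k,\tilde P_k\ge3-4\gamma$ and both first factors equal $1$. Hence $G_k=\tilde G_k$ in every case.

*The driving terms agree.* Suppose $G_{k-1}\ne0$. Then $\omega_{k,i}=1$ for $i\in\mathcal Z$. This holds by definition at the first level of the segment, and by (6) and (11) at the other levels. Also $V_k\le\gamma$ by (7).

By (i) and (ii), $(a_{k,i}+b_{k,i})/s_k$ is within $1/4$ of $a_{k,0}$. There are three cases.

- If $|a_{k,0}|\le3$, then $Q_k=\tilde Q_k$.
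- If $a_{k,0}>3$, then $Q_k,\tilde Q_k\ge3-16\gamma>2$.
- If $a_{k,0}<-3$, then $Q_k,\tilde Q_k\le a_{k,0}<-2$.

In each case $\Phi(Q_k)=\Phi(\tilde Q_k)$.

*The chain stops.* Let $k=\max I_j$. Either $a_{k,0}\le1/2$, or (11) and (4) give $S_k\ge m_js_k^2>\gamma/4$. In both cases $G_k=0$ by (6). For $k>\max I_j$, condition (iii) and (6) give $G_k=0$. All summands omitted from $\tilde f_0$ therefore vanish. ∎

### B.5 Coupling the Two Runs

Consider a *simulated run* of the method. In period $j$, its queries are answered using (8) with $f_0$ replaced by the surrogate for $j$ and $\mathcal Z=\mathcal Z_j$.

**Lemma 4.** *For $D=\lceil Cn\log(nT)\rceil$, the following holds with probability at least $1/2$. For every $j$, every query $\theta$ in period $j$ of the simulated run has $\Pi\theta\in\mathcal U_j$.*

*Proof.* We use the spherical cap bound (Ball, 1997). If $w$ is uniform on the unit sphere of a subspace of dimension at least $D$, and $e$ is fixed with $\|e\|\le1$, then

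$$\Pr(|\langle w,e\rangle|\ge t)\le2e^{-Dt^2/2}.$$

Take $t=\sqrt{\gamma/n}/(32R)$.

In the simulated run, $\mathcal Z_j$ and $\bar\theta_j$ are functions of the seed and the vectors of segments before $j$. Condition on all of these. The vectors of the remaining segments keep their original law. By (10), every query of period $j$ is then a function of $\mathcal V_j$. Fix one query, and evaluate all coordinates at $\Pi\theta$, whose registers have norm at most $2R$.

*Condition (i).* Block $i$ is frozen, and $\pi$ multiplies a register by a scalar. The $i$-th part of $\pi(z_k)$ is therefore a multiple of the corresponding part of the anchor. Thus $|b_{k,i}|\le2R|\langle v_{k,i},e\rangle|$ for a vector $e$ with $\|e\|\le1$ that is fixed by the conditioning. By (4), $2Rt<s_k/8$. So the condition fails with probability at most $2e^{-Dt^2/2}$.

*Condition (ii).* The unit vector

$$w=\frac{u_{k,i}-s_ku_{k,0}}{\sqrt{1+s_k^2}}$$

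is orthogonal to $g_k$ and to the revealed tags of level $k$. The normalized $g_k$, those tags and $w$ are fixed orthonormal combinations of a uniformly random orthonormal family. They therefore form a uniformly random orthonormal family themselves, independent of the other levels and of the vectors $v$.

Given $\mathcal V_j$, the vector $w$ is thus uniform on the unit sphere of a subspace of dimension at least $nD-n\ge D$, and the query is fixed. Except with probability $2e^{-Dt^2/2}$,

$$|a_{k,i}-s_ka_{k,0}|\le\sqrt2\cdot2Rt<s_k/8.$$

*Condition (iii).* For $k>\max I_j$, the vector $u_{k,0}$ is uniform and independent of the query. Since $2Rt<1/2$, the same failure bound applies.

Each query involves at most $2nN$ inequalities. The total failure probability is therefore at most $4nN(T+1)e^{-Dt^2/2}$. By (3), this is at most $1/2$ for the stated $D$. ∎

### B.6 Rescaling

Assume the event of Lemma 4. The sets $\mathcal U_j$ are open and $\Pi$ is continuous. By Lemma 3, the true and surrogate losses agree on a neighborhood of every simulated query, so they return the same value and gradient. By induction over the queries, the true run equals the simulated run.

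Lemma 3 also gives $G_N(\Pi\theta)=0$ at every query, including the output. By Lemma 2, $\|\nabla f(\theta)\|>10^{-3}$ at all of these points.

Now set

$$F(\theta)=\frac{\Delta}{4N}f(\theta/\lambda),\qquad\lambda^2=\frac{L_0\Delta}{4NL}.$$

By Lemma 1, $F\in\mathcal F(L,\Delta)$, and

$$\|\nabla F(\theta)\|^2=\frac{L\Delta}{4L_0N}\|\nabla f(\theta/\lambda)\|^2. \tag{12}$$

A masked method for $F$ is, after rescaling, a masked method for $f$. Equations (3) and (12) give the claimed bound with $c_0=10^{-6}/(8L_0)$, with probability at least $1/2$ over the vectors and the seed. By averaging, some fixed choice of vectors gives probability at least $1/2$ over the seed alone.

The block dimension is $2ND\le C(K+W)n\log(nT)$. Finally, $\|\nabla f\|^2\le2N(C_1+R)^2$ everywhere, so (12) gives $\|\nabla F\|^2\le CL\Delta$. ∎

## C Proof of Theorem 2

**One-Step Descent.** Fix a period $j$ and write $H_0=\{1,\dots,n\}$. The point $\theta_{j,r}$ depends on the current permutation only through $H_1,\dots,H_{r-1}$. Given these sets and the trajectory so far, $H_r$ is a uniformly random subset of $H_{r-1}$ of the prescribed size. Every block therefore lies outside $H_r$ with conditional probability at least $q_{j,r}$. Hence

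$$\mathbb E\|M\odot\nabla F(\theta_{j,r})\|^2\ge q_{j,r}\,\mathbb E\|\nabla F(\theta_{j,r})\|^2.$$

Let $\theta^+$ be the next iterate. For $\eta\le1/L$, smoothness and unbiasedness give

$$\mathbb EF(\theta^+)\le\mathbb EF(\theta_{j,r})-\frac{\eta q_{j,r}}2\mathbb E\|\nabla F(\theta_{j,r})\|^2+\frac{L\eta^2\nu^2}{2B_j}. \tag{13}$$

**Bounding the Total Weight.** If $|H_1|\le n/2$, then $\sum_rq_{j,r}\ge h_j/2$. Otherwise $y=\log_2(n/|H_1|)$ lies in $(0,1)$, and concavity gives $q_{j,1}=1-2^{-y}\ge y/2$. In that case,

$$\sum_rq_{j,r}\ge\frac{y+h_j-1}2=\frac12\log_2(1/\tau_j).$$

In both cases the sum is at least $\frac12\min\{E_j,\log_2(1/\tau_j)\}$. Thus $\sum_{j,r}q_{j,r}\ge W/2$.

**Telescoping.** Summing (13) over all steps gives

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{4\Delta}{\eta W}+\frac{2L\eta\nu^2}{W}\sum_j\frac{h_j}{B_j}. \tag{14}$$

Part (a) is the case $\nu=0$ and $\eta=1/L$.

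For part (b), write $h_j=h$ and $B_j=B$. Since $\log_2(1/\tau)\ge1/7$, we have $Kh\le7W$. Also $B\ge E/(2h)$, so $BW\ge T/14$. The right side of (14) is at most $4\Delta/(\eta W)+14L\eta\nu^2/B$. Choosing

$$\eta=\min\left\{\frac1L,\ \sqrt{\frac{2\Delta B}{7LW\nu^2}}\right\}$$

bounds it by

$$\frac{4L\Delta}W+2\sqrt{\frac{56L\Delta\nu^2}{BW}}\le\frac{4L\Delta}W+56\,\nu\sqrt{\frac{L\Delta}T}.\qquad∎$$

## D Proof of Theorem 3

We use the chain of Carmon et al. (2020), with the constants in Lemma 2 of Arjevani et al. (2023). For every $N$, there is a $152$-smooth $\chi:\mathbb R^N\to\mathbb R$ with $\chi(0)-\inf\chi\le12N$ and the following properties.

- If $y_j=\dots=y_N=0$, then $\nabla\chi(y)$ is supported on the first $j$ coordinates.
- If $y_N=0$, then $\|\nabla\chi(y)\|>1$.

Take $N=K+1$ and $f(\theta)=\chi(\langle u_1,\theta\rangle,\dots,\langle u_N,\theta\rangle)$. We choose the orthonormal vectors $u_j$ while running the method.

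After it selects $\mathcal Z_j$ and $\bar\theta_j$, choose a unit vector $u_j$ supported on one block of $\mathcal Z_j$. Require it to be orthogonal to $u_1,\dots,u_{j-1}$, to all earlier queries, and to $\bar\theta_j$. This is possible because $d\ge T+K+2$. Every query of period $j$ agrees with the anchor on that block, so it is also orthogonal to $u_j$.

For a query $\theta$ in period $j$, let $y=(\langle u_1,\theta\rangle,\dots,\langle u_{j-1},\theta\rangle,0,\dots,0)$. Answer with the value $\chi(y)$ and the gradient $\sum_{k\le j}\partial_k\chi(y)u_k$. At the end, choose $u_N$ orthogonal to all previous vectors, all queries and the output.

By the first property, every answer is correct for the final $f$. By the second, $\|\nabla f(\hat\theta)\|>1$. Rescaling as in Appendix B.6 multiplies squared gradient norms by $L\Delta/(152\cdot12N)$, which gives the claim. ∎

## E Proof of Theorem 4

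Let $\kappa=L\sqrt\tau$, and let $y$ minimize $F(\theta)+\frac\kappa2\|\theta\|^2$. A minimizer exists because $F$ is continuous and bounded below. Then $\nabla F(y)=-\kappa y$, and comparison with $\theta=0$ gives $\|y\|^2\le2\Delta/\kappa$.

Obtain $y'$ from $y$ by setting the blocks in $\mathcal Z$ to zero. Each block lies in $\mathcal Z$ with probability $\tau$, so $\mathbb E\|y-y'\|^2=\tau\|y\|^2$. By smoothness,

$$\mathbb E\|\nabla F(y')\|^2\le2(\kappa^2+L^2\tau)\|y\|^2\le\frac{8L^2\tau\Delta}{\kappa}=8\sqrt\tau\,L\Delta.\qquad∎$$
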